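# Concentration and the Bernoulli Property of ψ-Weakly Dependent Sequences: The Exact Rate under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which rates of strong mixing force all bounded-difference Lipschitz statistics of a stationary sequence to satisfy an exponential inequality, outside one event of vanishing probability. A bound $\alpha(r)\le\theta_r$, with $\theta_r$ decreasing to zero, does so if and only if $\liminf\theta_r^{1/r}<1$. The same condition decides whether the bound forces the sequence to be isomorphic to a Bernoulli shift. Sufficiency holds for ψ-weakly dependent sequences whenever ψ is bounded in the number of past variables and subexponential in the number of future ones. For necessity we construct, for every subexponential rate, a finite-valued sequence that is ρ-mixing at that rate and is not a function of an i.i.d. sequence. In particular, strong mixing does not imply the Bernoulli property.

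**Keywords:** Weak dependence, exponential inequality, strong mixing, Bernoulli shift, concentration of measure, expander graph.

## 1. Introduction

This paper asks how fast the dependence in a stationary sequence $\{X_t\}$ must decay for exponential inequalities to hold for general statistics $F(X_1,\dots,X_n)$. We work with the ψ-weak dependence of Doukhan and Louhichi (1999), which covers mixing sequences as well as many functions of i.i.d. innovations.

For partial sums, Bernstein-type inequalities were obtained by Kallabis and Neumann (2006) and Doukhan and Neumann (2007), and under geometric strong mixing by Merlevède *et al.* (2009). Hwang and Shin (2014) sought exponential bounds for a bounded function ψ and coefficients as large as $o(r^{-2})$. At such rates an exceptional event has to be allowed, even for sums (Remark 1). For uniform convergence this costs little, provided that the same event serves for every statistic.

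For nonlinear statistics the model is the bounded-difference inequality of McDiarmid (1989). Its dependent versions use uniform mixing (Samson, 2000) or a specific structure, such as a Young tower (Chazottes and Gouëzel, 2012) or a contractive recursion (Doukhan and Fan, 2024). They do not tell us what the decay of covariances alone can give.

The question is tied to an old one in ergodic theory. Marton and Shields (1994) showed that, for finite alphabets, exponential concentration outside a small event characterizes the sequences isomorphic to Bernoulli shifts. Absolute regularity at any rate implies this property (Friedman and Ornstein, 1970). Whether strong mixing implies it is a question usually attributed to Ornstein. Martin (1974) proved that it does for finite alphabets and superexponential rates. To our knowledge no weaker sufficient rate, and no counterexample at any rate, has been published. The theorem of Dolgopyat *et al.* (2024) that exponential mixing implies the Bernoulli property concerns diffeomorphisms preserving a smooth measure, and a different notion of mixing.

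We answer both questions for strong mixing. Exponential decay, even along a subsequence, is sufficient. Every slower rate admits a counterexample, which can be taken ρ-mixing at that rate. The sufficient condition also covers the bounded functions ψ of Hwang and Shin (2014). For the usual noncausal coefficients we show that subexponential rates are insufficient and that $e^{-r\log\log r}$ is sufficient.

Section 2 gives the definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2. ψ-Weak Dependence

All sequences are indexed by $\mathbb Z$, and stationarity is meant in the strict sense. Let $\mathcal L_u$ be the set of functions $g:\mathbb R^u\to[-1,1]$ whose Lipschitz constant $\mathrm{Lip}(g)$ for the $l_1$-norm is finite.

**Definition 1.** *(Doukhan and Louhichi, 1999) Let $\theta_r$ decrease to zero. A real sequence $\{X_t\}$ is ψ-weakly dependent with coefficients $\theta_r$ if*
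$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_u}),h(X_{j_1},\dots,X_{j_v}))|\le\psi(g,h,u,v)\,\theta_r$$
*whenever $g\in\mathcal L_u$, $h\in\mathcal L_v$, $r\ge1$ and $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$.*

We use the six functions listed by Hwang and Shin (2014):
$$\psi_0=4\|g\|_\infty\|h\|_\infty,\qquad \psi_1=\min(u,v)\mathrm{Lip}(g)\mathrm{Lip}(h),\qquad \psi_2=4(u+v)\min\{\mathrm{Lip}(g),\mathrm{Lip}(h)\},$$
$$\eta=u\,\mathrm{Lip}(g)+v\,\mathrm{Lip}(h),\qquad \kappa=uv\,\mathrm{Lip}(g)\mathrm{Lip}(h),\qquad \lambda=\eta+\kappa .$$
We also use the causal function $\psi_c=v\,\mathrm{Lip}(h)$; see Dedecker and Doukhan (2003).

Let $\Psi_L(u,v)$ be the supremum of $\psi(g,h,u,v)$ over $g\in\mathcal L_u$ and $h\in\mathcal L_v$ with Lipschitz constants at most $L$. We consider two growth conditions.

**(C1)** For every $L$, $\sup_u\Psi_L(u,v)$ is finite for all $v$ and is at most $e^{o(v)}$ as $v\to\infty$.

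**(C2)** For every $L$ there is $C$ such that $\Psi_L(u,v)\le C(u+v)^C$.

Condition (C1) holds for $\psi_0$, $\psi_1$, $\psi_c$, and for every ψ satisfying the boundedness assumption (i) of Hwang and Shin (2014). Condition (C2) holds for all seven functions.

The strong mixing coefficient $\alpha(r)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge r)$. The coefficient $\rho(r)=\rho_X(r)$ is the maximal correlation between square integrable functions of these two σ-fields. One has $\alpha(r)\le\rho(r)$ (Bradley, 2005), and a strongly mixing sequence is $\psi_0$-weakly dependent with coefficients $\alpha(r)$.

A stationary sequence is *Bernoulli* if its shift is measure-theoretically isomorphic to the shift of an i.i.d. sequence, possibly degenerate or of infinite entropy. In that case
$$X_t=\Phi\big((\zeta_{t+i})_{i\in\mathbb Z}\big)\tag{2.1}$$
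for a measurable function Φ and an i.i.d. sequence $\{\zeta_t\}$.

Finally, let $\mathcal D_n$ be the class of functions $F:\mathbb R^n\to\mathbb R$ with
$$|F(x)-F(y)|\le\sum_{t=1}^n\min\{1,|x_t-y_t|\}.$$
We also write $F$ for $F(X_1,\dots,X_n)$.

**Definition 2.** *The sequence $\{X_t\}$ has property (E) if for every $\epsilon>0$ there are $c>0$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that*
$$P\big(\{|F-EF|\ge\epsilon n\}\cap\Omega_n\big)\le2e^{-cn}\qquad\text{for all }n\ge1\text{ and all }F\in\mathcal D_n.$$

Since $\Omega_n$ does not depend on $F$, property (E) gives a uniform law of large numbers over any $e^{o(n)}$ statistics from $\mathcal D_n$.

## 3. Main Results

**Theorem 1.** *Let $\{X_t\}$ be stationary and ψ-weakly dependent with coefficients $\theta_r$. Suppose that either*

*(a) condition (C1) holds and $\liminf_{r\to\infty}\theta_r^{1/r}<1$, or*

*(b) condition (C2) holds and $\theta_r=O(e^{-r\log\log r})$.*

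*Then $\{X_t\}$ is Bernoulli and has property (E).*

**Theorem 2.** *Let $\theta_r>0$ decrease to zero with $\theta_r^{1/r}\to1$. There is a stationary sequence $\{X_t\}$, taking finitely many values in $[0,1]$, with the following properties.*

*(a) $\rho(r)\le\theta_r$ for all $r\ge1$. Moreover, $\{X_t\}$ is ψ-weakly dependent with coefficients $\theta_r$ for each of $\psi_0,\psi_2,\eta,\kappa,\lambda,\psi_c$.*

*(b) For infinitely many $n$ there are two sets of words of length $n$, each containing $(X_1,\dots,X_n)$ with probability at least $1/10$, such that every word of the first differs from every word of the second in at least $n/4$ places.*

*(c) For some $\epsilon>0$ and infinitely many $n$ there is $F\in\mathcal D_n$ with $P(|F-EF|\ge\epsilon n)\ge1/10$. Property (E) fails, and no sequence of the form (2.1) has the law of $\{X_t\}$.*

The two theorems immediately give an exact criterion.

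**Corollary 1.** *Let $\theta_r>0$ decrease to zero. The following are equivalent.*

*(i) $\liminf\theta_r^{1/r}<1$.*

*(ii) Every stationary real sequence with $\alpha(r)\le\theta_r$ for all $r\ge1$ has property (E).*

*(iii) Every such sequence is Bernoulli.*

*The equivalence remains true if $\alpha(r)\le\theta_r$ is replaced by $\rho(r)\le\theta_r$, or by $\psi_c$-weak dependence with coefficients $\theta_r$. It also remains true if only finite-valued sequences are considered.*

**Remark 1.** Theorem 1 of Hwang and Shin (2014) is stated without an exceptional event, and it cannot hold in that form. Take a stationary aperiodic renewal process whose spacings have tails of order $r^{-4}$, and let $X_t$ equal an independent random sign on each renewal interval. Standard estimates for renewal chains give $\alpha(r)=o(r^{-2})$ (see Davydov, 1973), while $P(|X_1+\dots+X_n|=n)\ge cn^{-3}$. Theorem 2 exhibits a different obstruction for nonlinear statistics, which no event of small probability removes.

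**Remark 2.** Theorem 1(a) replaces the superexponential rate of Martin (1974) by an exponential one. Strong mixing is preserved by Borel isomorphisms, so the Bernoulli conclusion holds on any standard Borel state space. For example, every stationary Markov chain on such a space whose transition operator has norm less than one on centered $L^2$ functions is Bernoulli. Harris recurrence is not needed.

**Remark 3.** Theorem 1 is qualitative: the constant $c$ and the speed at which $P(\Omega_n)\to1$ depend on the law of the sequence. For $\psi_2,\eta,\kappa,\lambda$ we do not decide the rates between those of Theorem 2 and Theorem 1(b). For $\psi_1$ only sufficiency is asserted.

## 4. Proofs

We first collect the known results used for Theorem 1. Let $d_n$ be the Hamming distance between words of length $n$, divided by $n$. For two laws on such words, let $\bar d_n$ be the least expected value of $d_n$ over all couplings. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

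Given a finite-valued stationary sequence ξ, put $\mathcal P=\sigma(\xi_t,t\le0)$ and $\xi_1^n=(\xi_1,\dots,\xi_n)$. For a random word $Y$ of length $n$, set
$$\Delta(Y)=E\,\bar d_n\big(\mathrm{Law}(Y\mid\mathcal P),\mathrm{Law}(Y)\big).$$
It follows from the definition that
$$|\Delta(Y)-\Delta(Y')|\le2E\,d_n(Y,Y'),\qquad \Delta(\phi(Y))\le K\Delta(Y),\tag{4.1}$$
where φ is any map between words of length $n$ that is $K$-Lipschitz for $d_n$.

**Lemma 1.**

*(a) (Ornstein, 1970, 1974) A finite-valued ergodic sequence with $\inf_n\Delta(\xi_1^n)=0$, called very weak Bernoulli, is Bernoulli. Factors of Bernoulli sequences are Bernoulli. So are $\bar d$-limits of Bernoulli sequences on a fixed finite alphabet, and systems generated by an increasing sequence of Bernoulli factors.*

*(b) (Austin, 2018) Let ξ be finite-valued and ergodic, and let $\delta>0$. The system of ξ is generated by two independent finite-valued stationary factor sequences $B$ and $W$, where $B$ is i.i.d. and $W$ has entropy rate less than δ.*

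*(c) (Marton, 1996) If ν is a product law on words of length $n$, then $\bar d_n(\mu,\nu)\le\{\mathrm{KL}(\mu\|\nu)/(2n)\}^{1/2}$ for every law μ.*

Part (b) is the weak Pinsker theorem. The finite alphabets are supplied by Ornstein's isomorphism theorem and the generator theorem of Krieger (1970).

**Proof of Theorem 1:**

*Step 1: reduction to a finite alphabet.* Fix an integer $j\ge1$. Let $\{U_t\}$ be i.i.d. uniform on $[0,1]$ and independent of $\{X_t\}$, and put
$$\xi_t=j^{-1}\big\lfloor j\max\{-j,\min(X_t,j)\}+U_t\big\rfloor .$$
Averaging a $[-1,1]$-valued function of finitely many $\xi_t$ over the $U_t$ gives a function of the corresponding $X_t$ with Lipschitz constant at most $2j$. Functions of disjoint sets of coordinates are conditionally independent given $\{X_t\}$. Hence two $[-1,1]$-valued functions of $u$ past and $v$ future coordinates of ξ, at distance $r$, have covariance at most $\Psi_{2j}(u,v)\theta_r$ in absolute value. In particular ξ is ergodic.

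Let Λ be a function of those $v$ future coordinates taking at most $K$ values, and let $\mathcal G$ be generated by the $u$ past coordinates. Applying the covariance bound to the indicator of each value of Λ gives
$$E\,\|\mathrm{Law}(\Lambda\mid\mathcal G)-\mathrm{Law}(\Lambda)\|_{TV}\le K\,\Psi_{2j}(u,v)\,\theta_r.\tag{4.2}$$
By martingale convergence, this holds for the whole past with $\sup_u\Psi_{2j}(u,v)$ on the right.

It is enough to prove that ξ is very weak Bernoulli for every $j$. Indeed, let π be a finite partition of $\mathbb R$ into intervals whose endpoints are not atoms of $X_0$. Then $P(\pi(\xi_0)\ne\pi(X_0))\to0$ as $j\to\infty$, so $\{\pi(X_t)\}$ is a $\bar d$-limit of Bernoulli sequences. Increasing such partitions to the Borel σ-field and using Lemma 1(a) shows that $\{X_t\}$ is Bernoulli.

We shall also use the fact that, with $h(\xi)$ the entropy rate,
$$I(\xi_1^n;\mathcal P)=H(\xi_1^n)-nh(\xi)=o(n).\tag{4.3}$$

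*Step 2: case (a).* Choose $c>0$ such that $\theta_r\le e^{-cr}$ for infinitely many $r$. All limits in this step are taken along those $r$. Fix an integer $M$, put $n=Mr$ and $J=\{r,\dots,r+n-1\}$, and take $B$ and $W$ from Lemma 1(b) with $\delta=c/(2M)$.

Both $B_0$ and $W_0$ can be approximated in probability by functions of finitely many coordinates of ξ. Thus there are functions $\hat B,\hat W$ of $\xi_J$ with $Ed_n(\hat B,B_J)\to0$ and $Ed_n(\hat W,W_J)\to0$. By the Shannon–McMillan theorem, $W_J$ lies with probability tending to one in a set of at most $e^{\delta n}$ words. Let Λ be a word of this set nearest to $\hat W$. Then Λ is a function of $\xi_J$, and $Ed_n(\Lambda,W_J)\to0$. Fano's inequality gives
$$H(\Lambda\mid W_J)=o(n),\qquad H(B_J\mid\xi_J)=o(n).$$

By (4.2) and (C1),
$$E\,\|\mathrm{Law}(\Lambda\mid\mathcal P)-\mathrm{Law}(\Lambda)\|_{TV}\le e^{\delta n+o(n)-cr}\to0.\tag{4.4}$$
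Since $B$ and $W$ are independent, $I(B_J;\Lambda)\le H(\Lambda\mid W_J)=o(n)$. Since Λ is a function of $\xi_J$, (4.3) and stationarity give
$$I(B_J;\mathcal P\mid\Lambda)\le I(B_J,\xi_J;\mathcal P)\le I(\xi_J;\mathcal P)+H(B_J\mid\xi_J)=o(n).$$
Therefore $I(B_J;\mathcal P,\Lambda)=o(n)$. By Lemma 1(c) and Jensen's inequality,
$$E\,\bar d_n\big(\mathrm{Law}(B_J\mid\mathcal P,\Lambda),\mathrm{Law}(B_J)\big)\to0.\tag{4.5}$$

Regard $(B_J,\Lambda)$ as a word of $n$ pairs. By (4.4) and (4.5), the expected $\bar d_n$-distance between its conditional law given $\mathcal P$ and $\mathrm{Law}(B_J)\otimes\mathrm{Law}(\Lambda)$ tends to zero. By convexity the same is true of its unconditional law. Hence $\Delta(B_J,\Lambda)\to0$, and (4.1) gives $\Delta(B_J,W_J)\to0$.

Given $\tau>0$, choose $k$ such that a function of $(B_t,W_t)_{|t|\le k}$ equals $\xi_0$ with probability at least $1-\tau$. Apply this function along $J$, using a fixed letter in the $2k$ end positions. The resulting map is $(2k+1)$-Lipschitz, so
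$$\Delta(\xi_J)\le(2k+1)\Delta(B_J,W_J)+2\tau+4k/n .$$
As τ is arbitrary, $\Delta(\xi_J)\to0$. Restoring the first $r-1$ letters gives $\Delta(\xi_1^{r+n-1})\le1/M+o(1)$. As $M$ is arbitrary, ξ is very weak Bernoulli.

*Step 3: case (b).* Let $\mu_n=\mathrm{Law}(\xi_1^n)$. Starting from a large integer $n_1$, put
$$n_{k+1}=2^{n_k}n_k,\qquad r_k=\big\lceil n_k/\sqrt{\log\log n_k}\big\rceil .$$
Cut $\xi_1^{n_{k+1}}$ into blocks of length $n_k$. Apply (4.2) to a block deprived of its first $r_k$ letters, conditioning on all preceding blocks. By (C2) the bound is $e^{O(n_k)}\theta_{r_k}$, which is at most $e^{-n_k}$ for large $k$.

Coupling the blocks one after another shows that $\mu_{n_{k+1}}$ is within $\bar d$-distance $\epsilon_k=r_k/n_k+e^{-n_k}$ of a product of copies of $\mu_{n_k}$. Note that $\sum\epsilon_k<\infty$. By the triangle inequality, for large $k$ and $n=n_K$ with $K>k$, we can couple $\xi_1^n$ with a word $Y$ made of independent blocks of length $n_k$ so that $Ed_n(\xi_1^n,Y)\le\sum_{i\ge k}\epsilon_i$.

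Take $Y$ conditionally independent of $\mathcal P$ given $\xi_1^n$. Lemma 1(c), applied with the blocks as letters, gives
$$\Delta(Y)\le\{n_kI(\xi_1^n;\mathcal P)/(2n)\}^{1/2},$$
which tends to zero as $K\to\infty$ by (4.3). Thus $\inf_n\Delta(\xi_1^n)\le2\sum_{i\ge k}\epsilon_i$ for all large $k$, and ξ is very weak Bernoulli.

*Step 4: (2.1) implies (E).* Given $\epsilon>0$, choose $X'_t=\Phi'(\zeta_{t-k},\dots,\zeta_{t+k})$ with $E\min\{1,|X_0-X'_0|\}<\epsilon/4$. Let
$$\Omega_n=\Big\{\sum_{t=1}^n\min\{1,|X_t-X_t'|\}\le\epsilon n/4\Big\}.$$
The ergodic theorem gives $P(\Omega_n)\to1$.

For $F\in\mathcal D_n$ put $F'=F(X'_1,\dots,X'_n)$. On $\Omega_n$, the inequality $|F-EF|\ge\epsilon n$ implies $|F'-EF'|\ge\epsilon n/2$. Now $F'$ depends on $n+2k$ independent variables, and changing one of them changes $F'$ by at most $2k+1$. The inequality of McDiarmid (1989) gives (E) with $c=\epsilon^2/\{2(2k+1)^3\}$. □

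We turn to Theorem 2. We build a random transformation of stationary sequences from three operations: stretching, masking, and a labelled walk on a group. The transformation preserves fast mixing, and it sends distant words to distant words. The example is obtained by composing infinitely many such transformations. Keeping words apart through infinitely many scales is the strategy of Ornstein (1973) and Feldman (1976). The task here is to do so while controlling ρ at every lag.

Two elementary facts will be used. First, suppose that $g=\sum g_i$ and $h=\sum h_i$ are orthogonal decompositions with $Eg_ih_j=0$ for $i\ne j$ and $|Eg_ih_i|\le c\|g_i\|_2\|h_i\|_2$. Then $|Egh|\le c\|g\|_2\|h\|_2$ by the Cauchy–Schwarz inequality. Second, adjoining an independent i.i.d. sequence does not increase $\rho(r)$ for $r\ge1$. This follows by conditioning on the adjoined sequence, and is a case of the Csáki–Fischer theorem (see Bradley, 2005).

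Fix $\gamma\in(0,1)$. The auxiliary randomness in each operation is independent of its input.

*Stretching.* Let $Y$ be stationary with values in $\{1,\dots,m\}$. Divide $\mathbb Z$ into blocks by a stationary renewal process whose spacings are $m+1$ or $m+2$ with equal probabilities. Let $R_t\in\{1,\dots,m+2\}$ be the position of $t$ in its block. Let $\nu(t)$ be the number of that block, with $\nu(1)=1$. Define the stationary binary sequence
$$b_t=1\{R_t\le Y_{\nu(t)}\}.$$
A letter $y$ thus becomes $y$ ones followed by at least one zero. The sequence $R$ is a finite irreducible aperiodic Markov chain, so $\rho_R(r)$ decays exponentially.

**Lemma 2.** *For $r\ge m+2$, $\ \rho_b(r)\le\max\{\rho_R(r),\ \rho_Y(\lfloor r/(m+2)\rfloor)\}$.*

**Proof:** Let $g$ and $h$ be centered square integrable functions of $b_{\le0}$ and $b_{\ge r}$. By stationarity of $Y$, the function $g_0=E(g\mid R)$ depends only on $R_{\le0}$, and $h_0=E(h\mid R)$ only on $R_{\ge r}$. Their correlation is at most $\rho_R(r)$. Given $R$, the remainders $g-g_0$ and $h-h_0$ are centered functions of $Y_{\le\nu(0)}$ and $Y_{\ge\nu(r)}$, and $\nu(r)-\nu(0)\ge\lfloor r/(m+2)\rfloor$. The cross terms vanish, so the first fact applies. □

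*Masking.* Fix an integer $d$ with $2^{-d/4}\le\gamma$, and let $N\ge1$. Let $A_t\in\mathbb F_2$ and $K_t\in\mathbb F_2^d$ be independent and uniform. Working modulo 2, define
$$Q_t=\sum_{i=1}^NK_{t-i}\cdot K_{t+i},\qquad C_{t+N}=A_{t-N}+Q_t+b_t,\qquad x_t=(A_t,K_t,C_t).$$
The stationary sequence $x$ has $2^{d+2}$ letters, whatever the value of $N$. The bit $b_t$ is a fixed function of $x_{t-N},\dots,x_{t+N}$.

**Lemma 3.** *For $r\ge1$, $\ \rho_x(r)\le\max\{\gamma^r,\ \rho_b(r+2N)\}$.*

**Proof:** The past $x_{\le0}$ is a function of $(A_{\le0},K_{\le0},b_{\le-N})$. The future $x_{\ge r}$ is a function of $(C_{\ge r},K_{\ge r},b_{\ge r+N})$. Given $(K,b)$, each of $A$ and $C$ is an i.i.d. uniform sequence. Centered square integrable functions of the past and the future therefore have orthogonal expansions
$$g=\sum_{T\subset(-\infty,N]}g_T\,(-1)^{\sum_{t\in T}A_{t-N}},\qquad h=\sum_{T\subset[r-N,\infty)}h_T\,(-1)^{\sum_{t\in T}C_{t+N}}$$
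over finite sets $T$. Here $g_T$ depends on $(K_{\le0},b_{\le-N})$ and $h_T$ on $(K_{\ge r},b_{\ge r+N})$. Averaging over $A$ gives
$$Egh=\sum_{T\subset[r-N,N]}E\Big[g_Th_T(-1)^{\sum_{t\in T}(Q_t+b_t)}\Big].\tag{4.6}$$
The term $T=\emptyset$ is at most $\rho_b(r+2N)\|g_\emptyset\|_2\|h_\emptyset\|_2$ in absolute value.

Let $T\ne\emptyset$ and $c=\lfloor(r-1)/2\rfloor$. Split the quadratic form at $c$:
$$\sum_{t\in T}Q_t=Q^-(K_{\le c})+Q^+(K_{>c})+\sum_{y\le c<z}\Gamma_{yz}\,K_y\cdot K_z ,$$
where $\Gamma_{yz}=1$ exactly when $(y,z)=(t-i,t+i)$ for some $t\in T$ and $1\le i\le N$.

Put $t^*=\max T$ and $i_0=\max(t^*-c,\,c+1-t^*)\ge1$. Consider the rows $t^*-i$ and columns $t^*+j$ of Γ, for $i_0\le i,j\le N$. The entry is 1 if $j=i$. It is 0 if $j>i$, since the midpoint of the two indices then exceeds $t^*$. This submatrix is triangular, and $r-N\le t^*\le N$, so
$$\operatorname{rank}\Gamma\ge N+1-i_0\ge\min(c+1,\,r-c)\ge r/2 .$$
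The cross term is thus a bilinear form over $\mathbb F_2$ of rank at least $dr/2$.

For a bilinear form β of rank $k$ and independent uniform vectors $V,V'$, Parseval's identity gives
$$|E\,\phi(V)\phi'(V')(-1)^{\beta(V,V')}|\le2^{-k/2}\|\phi\|_2\|\phi'\|_2 .$$
This is Lindsey's lemma; see Chor and Goldreich (1988). Apply it conditionally on $b$ and on the $K_t$ not occurring in the form, absorbing $(-1)^{Q^-}$ into $g_T$ and $(-1)^{Q^+}$ into $h_T$. The term $T$ of (4.6) is then at most $2^{-dr/4}\|g_T\|_2\|h_T\|_2$ in absolute value. Summing over $T$ by the Cauchy–Schwarz inequality proves the lemma. □

*The walk.* Let $G=SL_2(\mathbb F_p)$ for a prime $p$, and let
$$\mathbf U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \mathbf V=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
By Selberg's theorem these generators give a family of expanders (Lubotzky, 1994, Chapter 4). That is, there is $c_0>0$, independent of $p$, such that every function φ on $G$ with mean zero satisfies
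$$\|\phi(\cdot\,\mathbf U)-\phi\|_2^2+\|\phi(\cdot\,\mathbf V)-\phi\|_2^2\ge c_0\|\phi\|_2^2 .$$
Consequently the operator $\phi\mapsto\{\phi+\phi(\cdot\,\mathbf U)+\phi(\cdot\,\mathbf V)\}/3$ has norm at most $(1-c_0/9)^{1/2}$ on such functions. Fix $k$ with $(1-c_0/9)^{k/2}\le\gamma$.

Let $\{Z_t\}$ be i.i.d. words, each formed from $k$ independent uniform choices among $\mathbf U$, $\mathbf V$ and the empty word. Number the letters of $x$ from 1 to $2^{d+2}$, and put $w(x)=\mathbf U\mathbf V^{k+x}\mathbf U$. With $s_0$ uniform on $G$ and independent of $(x,Z)$, define for all $t\in\mathbb Z$
$$s_t=s_{t-1}\,w(x_t)\,Z_t.\tag{4.7}$$
Each $s_t$ is uniform and independent of $(x,Z)$, so $s$ is stationary.

**Lemma 4.** *For every prime $p$ and $r\ge1$, $\ \rho_s(r)\le\max\{\gamma^r,\rho_x(r)\}$.*

**Proof:** A centered function $g$ of $s_{\le0}$ is a function of $(s_0,x_{\le0},Z_{\le0})$. A centered function $h$ of $s_{\ge r}$ is a function of $(s_r,x_{>r},Z_{>r})$. Let $g_0$ and $h_0$ be their averages over $s_0$ and $s_r$ respectively. These are the conditional expectations given $(x,Z)$, so the cross terms with $g-g_0$ and $h-h_0$ vanish. The correlation of $g_0$ and $h_0$ is at most $\rho_x(r)$.

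Now condition on $x$, $Z_{\le0}$ and $Z_{>r}$. The remainders become mean-zero functions of $s_0$ and $s_r$. These states are joined by $r$ Markov steps, each preserving the uniform law and having norm at most γ on mean-zero functions. The correlation of the remainders is therefore at most $\gamma^r$. □

*The labels.* A *path* is any sequence in $G$ obeying (4.7), together with its steps $(x_t,Z_t)$. Let $D$ be the number of possible steps, and let $w_0$ be the greatest length of a word $w(x)Z$. Both depend only on γ. For an integer $q\ge2$ put
$$m^*(q)=\big(4D^2\,2^{18w_0q}\big)^q+1 .$$
Write $\mathrm{lcs}$ for the length of a longest common subsequence of two words.

The next lemma combines the girth argument of Margulis (1982) with a random labelling in the spirit of the tree codes of Schulman (1996). It is essential that the number of labels does not depend on ℓ.

**Lemma 5.** *For every positive multiple ℓ of $q$ there are a prime $p>4^{q\ell}$ and a map $f:G\to\{1,\dots,m^*(q)\}$ with the following properties.*

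*(a) A path with $q\ell$ vertices visits no vertex twice.*

*(b) Let $s,s'$ be paths indexed by $1,\dots,n$, where $q\ell$ divides $n$. There are fewer than $2n/(q\ell)$ pairs of intervals $(I_i,I_i')$ in $[1,n]$, with $I_1<I_2<\cdots$ and $I'_1<I'_2<\cdots$, such that $(s,x)$ on $I_i$ equals $(s',x')$ on $I_i'$ and*
$$\sum_i|I_i|\ge\mathrm{lcs}\big(f(s),f(s')\big)-10n/q .$$

**Proof:** Choose a prime $p$ between $2^{2w_0q\ell}$ and $2^{2w_0q\ell+1}$. Then $|G|\le p^3\le2^{9w_0q\ell}$.

Over $\mathbb Z$, the matrices $\mathbf U$ and $\mathbf V$ generate a free monoid, and a word of length $i$ has entries in $[0,2^i]$. Distinct words of length at most $2w_0q\ell$ are therefore distinct in $G$. A concatenation of words $w(x)Z$ determines its steps, because its runs of $\mathbf V$ longer than $k$ are exactly those inside the words $w(x)$. We conclude:

(∗) Two paths of at most $2q\ell$ steps, with the same first vertex and the same last vertex, have the same sequence of steps.

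In particular there is no closed path with between 1 and $2q\ell$ steps. This proves (a).

Choose the values of $f$ independently and uniformly. For two vertex-disjoint paths with ℓ vertices each, the probability that their labels have a common subsequence of length $\ell/q$ is at most $4^\ell m^*(q)^{-\ell/q}$. There are at most $|G|^2D^{2\ell}$ such pairs, and the product of these two numbers is less than one. Fix $f$ for which no such pair has such a subsequence.

To prove (b), represent a longest common subsequence by a strictly increasing chain of points in $\{1,\dots,n\}^2$. Tile this grid by large squares of side $q\ell$, and subdivide them into small squares of side ℓ. The chain meets fewer than $2n/(q\ell)$ large squares and fewer than $2n/\ell$ small ones.

Discard the points in small squares that contain fewer than $\ell/q$ points of the chain. At most $2n/q$ points are lost. By the choice of $f$, every small square with a surviving point contains a *coincidence*, meaning a pair $(i,j)$ with $s_i=s'_j$.

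Consider a large square with surviving points. Let $(a,a')$ be the first and $(e,e')$ the last, so that there are at most $e-a+1$ of them. If $e-a+1\le4\ell$, discard them. Otherwise take coincidences $(i_1,j_1)$ and $(i_2,j_2)$ in the small squares of $(a,a')$ and $(e,e')$. Then $i_1<i_2$. If $j_2\le j_1$, following $s$ from $i_1$ to $i_2$ and then $s'$ from $j_2$ to $j_1$ would give a closed path forbidden by (∗). So $j_1<j_2$, and by (∗) the two paths between the coincidences are identical.

Remove ℓ indices from each end of $[i_1,i_2]$ and of $[j_1,j_2]$. This leaves matching intervals inside $[a,e]$ and $[a',e']$, of length at least $e-a+1-4\ell$. Intervals from different large squares are ordered in both coordinates, because the chain is increasing. The total loss is at most $2n/q+4\ell\cdot2n/(q\ell)=10n/q$. □

Given $(m,N,q,\ell)$, let $\mathcal T$ denote the composite transformation
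$$Y\longmapsto b\longmapsto x\longmapsto s\longmapsto\{f(s_t)\},$$
with $p$ and $f$ from Lemma 5. It maps stationary laws on $m$ letters to stationary laws on $m^*(q)$ letters. It is weakly continuous, since a finite window of the output depends only on a bounded window of the input and on the auxiliary randomness.

**Lemma 6.** *Suppose that $m\ge q$ and $\ell\ge N+m+2$. Let $q\ell$ divide $n'$, and put $n=(m+1)n'$. For any two realizations of $\mathcal T$, with inputs $y,\tilde y$ and outputs $z,\tilde z$,*
$$\frac{\mathrm{lcs}(z_1^n,\tilde z_1^n)}{n}\le\frac{\mathrm{lcs}(y_1^{n'},\tilde y_1^{n'})}{n'}+\frac{15}q .$$

**Proof:** Take the intervals of Lemma 5(b). After $N$ indices are removed from each end, the two binary sequences $b$ agree on corresponding intervals.

The starts of the stretching blocks are recognized by the pattern 01. A common binary segment of length $L$ therefore contains at least $L/(m+2)-2$ common complete blocks, and each of these gives a common input letter. A complete block inside $[1,n]$ has its number in $[1,n']$, because block $j\ge1$ ends no earlier than $1+(j-1)(m+1)$. Hence
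$$(m+2)\,\mathrm{lcs}(y_1^{n'},\tilde y_1^{n'})\ge\sum_i\big\{|I_i|-2N-2(m+2)\big\}\ge\mathrm{lcs}(z_1^n,\tilde z_1^n)-14n/q .$$
Divide by $n$ and use $1/(m+1)\le1/q$. □

**Proof of Theorem 2:**

*Step 1: construction.* Put $\gamma=\min\{1/2,\inf_r\theta_r^{1/r}\}$. Then $\gamma>0$ and $\gamma^r\le\theta_r$ for all $r\ge1$. For $j\ge0$ let
$$q_j=384\cdot2^j,\qquad m_j=m^*(q_j),\qquad M_0=1,\qquad M_{j+1}=2(m_{j+1}+2)M_j .$$
Let $\mathcal M_j$ be the set of stationary laws on $\{1,\dots,m_j\}^{\mathbb Z}$ such that
$$\rho(r)\le\max\{\gamma^r,\theta_{M_jr}\}\qquad\text{for all }r\ge1 .$$
This set contains the i.i.d. laws. It is weakly compact, since the defining covariance inequalities need only be checked on functions of finitely many coordinates.

Stretch a sequence with law in $\mathcal M_{j+1}$, and put $r'=\lfloor r/(m_{j+1}+2)\rfloor$. For $r\ge m_{j+1}+2$ we have $M_{j+1}r'\ge M_jr$, so Lemma 2 gives
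$$\rho_b(r)\le\max\{\rho_R(r),\ \gamma^{r'},\ \theta_{M_jr}\}.$$
The first two terms decay exponentially in $r$, whereas $\theta_{M_jr}^{1/r}\to1$. Hence there is $N_j$, independent of the input law, such that $\rho_b(r)\le\theta_{M_jr}$ for all $r\ge N_j$.

Choose multiples $\ell_j$ of $q_j$ such that $\ell_j\ge N_j+m_{j+1}+2$ and $\ell_j$ divides $\ell_{j+1}$. Let $\mathcal T_j$ be the transformation with parameters $(m_{j+1},N_j,q_j,\ell_j)$. By Lemmas 3 and 4, its output satisfies
$$\rho(r)\le\max\{\gamma^r,\rho_b(r+2N_j)\}\le\max\{\gamma^r,\theta_{M_jr}\}\qquad\text{for all }r\ge1 .$$
Thus $\mathcal T_j$ maps $\mathcal M_{j+1}$ continuously into $\mathcal M_j$.

An inverse limit of nonempty compact metric spaces is nonempty. So there are laws $\mu_j\in\mathcal M_j$ with $\mu_j=\mathcal T_j\mu_{j+1}$ for every $j$. Let $Y^{(0)}$ have law $\mu_0$, and set $X_t=Y^{(0)}_t/m_0$.

*Step 2: proof of (a).* Since $\mu_0\in\mathcal M_0$, we have $\rho(r)\le\theta_r$. Since $X_t\in[0,1]$, the covariance in Definition 1 is at most
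$$\theta_r\,\min\{\|g\|_\infty,u\,\mathrm{Lip}(g)\}\,\min\{\|h\|_\infty,v\,\mathrm{Lip}(h)\}$$
in absolute value. This is at most $\theta_r\psi(g,h,u,v)$ for each function listed in (a).

*Step 3: proof of (b).* Fix $K\ge1$. Starting from a sequence of law $\mu_{K+1}$, apply $\mathcal T_K,\dots,\mathcal T_0$ to obtain $Y^{(K)},\dots,Y^{(0)}$ on one probability space. Put
$$n_K=q_K\ell_K,\qquad n_j=(m_{j+1}+1)n_{j+1}\quad(0\le j<K).$$
Let $s_1,\dots,s_{n_K}$ be the path in the group $G$ whose labels form $Y^{(K)}$ on $[1,n_K]$.

For a set $S\subset G$ define two events:

- $\mathcal E$: the path visits $S$ at some time in $(n_K/3,\,2n_K/3]$.
- $\mathcal E'$: the path does not visit $S$.

Choose $S$ at random, including each vertex independently with probability $1/n_K$. Two independent copies of the path are vertex-disjoint with probability at least $1-n_K^2/|G|$, and neither repeats a vertex. The mean over $S$ of $P(\mathcal E)P(\mathcal E')$ is therefore at least
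$$\Big(1-\frac{n_K^2}{|G|}\Big)\Big\{1-\Big(1-\frac1{n_K}\Big)^{n_K/3}\Big\}\Big(1-\frac1{n_K}\Big)^{n_K}>\frac1{10}.$$
Here we used $n_K\ge384^2$, $|G|>4^{n_K}$ and $(1-e^{-1/3})e^{-1}>0.104$. Fix $S$ for which both events have probability at least $1/10$.

Compare any realization in $\mathcal E$ with any realization in $\mathcal E'$. Let $\sigma_j$ be the lcs of their words $Y^{(j)}$ on $[1,n_j]$, divided by $n_j$. A segment common to their two paths at level $K$ avoids $S$, so its length is at most $2n_K/3$. For $n=n_K$, Lemma 5(b) yields at most one pair of intervals. Hence $\sigma_K\le2/3+10/q_K$.

For $j<K$, the number $q_j\ell_j$ divides $n_{j+1}$ and $m_{j+1}\ge q_j$. Lemma 6 therefore gives $\sigma_j\le\sigma_{j+1}+15/q_j$, and so
$$\sigma_0\le\frac23+\sum_{j\ge0}\frac{15}{q_j}=\frac23+\frac{30}{384}<\frac34 .$$
In particular, the two words $(X_1,\dots,X_{n_0})$ differ in at least $n_0/4$ places. The sets $\mathcal S$ and $\mathcal S'$ of words produced on $\mathcal E$ and $\mathcal E'$ thus satisfy (b) with $n=n_0$. Finally, $n_0\ge q_K\to\infty$ as $K\to\infty$.

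*Step 4: proof of (c).* For these values of $n$, let
$$F(x)=\min_{y\in\mathcal S}\sum_{t=1}^n\min\{1,|x_t-y_t|\}.$$
Then $F\in\mathcal D_n$. It vanishes on $\mathcal S$ and is at least $n/(4m_0)$ on $\mathcal S'$. Whatever the value of $EF$,
$$P\big(|F-EF|\ge n/(8m_0)\big)\ge1/10 .$$
This contradicts (E), and it depends only on the law of $\{X_t\}$. By Step 4 of the proof of Theorem 1, no sequence of the form (2.1) has that law. □
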